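# Canonical Correlation Coefficients Under Arbitrary Re-Pairing Of The Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathbf X$ and $\mathbf Y$ be independent $p\times n$ and $q\times n$ matrices, each with i.i.d. real entries of mean zero and variance one. Assume that $p\le q$, $p/n\to c_1$ and $q/n\to c_2$, where $c_1,c_2\in(0,1)$. The sample canonical correlation coefficients depend on which column of $\mathbf X$ is paired with which column of $\mathbf Y$. This paper asks how much dependence can be manufactured by choosing the pairing after seeing the data. It is proved that, with probability one, the empirical distribution of the coefficients converges to Wachter's law uniformly over all $n!$ pairings. For Gaussian entries and $c_1+c_2<1$, the attainable outliers are determined exactly on the scale $\log n$. In particular, for fixed $t<1$ beyond the upper edge, the largest attainable number of squared coefficients in $[t,1]$ is almost surely $(1+o(1))\log n/J(t)$, with an explicit function $J$. This formula fails for $\pm1$ entries when $t$ is close to one.

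**Keywords:** Canonical correlation coefficients; Wachter's law; Broken sample; Outliers; Spread measure; Second moment method.

# 1 Introduction

Let the columns of $\mathbf X$ and $\mathbf Y$ be $n$ observations on two sets of $p\le q$ variables. The squared sample canonical correlation coefficients $\lambda_1\ge\dots\ge\lambda_p$ are the eigenvalues of
$$\mathbf S_{xy}=(\mathbf X\mathbf X^T)^{-1}\mathbf X\mathbf Y^T(\mathbf Y\mathbf Y^T)^{-1}\mathbf Y\mathbf X^T,$$
with inverses taken in the Moore–Penrose sense. If $P_x,P_y$ are the orthogonal projections onto the two row spaces, then $P_yP_xP_y$ has these eigenvalues and $n-p$ further zeros.

For independent Gaussian samples, Wachter (1980) found the limit $W$ of the empirical distribution of the $\lambda_i$. It has density
$$\frac{\sqrt{(d_+-x)(x-d_-)}}{2\pi c_1x(1-x)}\quad\text{on }[d_-,d_+],\qquad d_\pm=\Big(\sqrt{c_2(1-c_1)}\pm\sqrt{c_1(1-c_2)}\Big)^2,$$
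and an atom of size $\max(0,1-(1-c_2)/c_1)$ at one. Yang and Pan (2012) obtained almost sure convergence to $W$ under finite second moments. The edge was studied by Johnstone (2008) and Yang (2022). Bao et al. (2019) showed that a sufficiently strong population correlation produces an outlier beyond $d_+$.

These results fix the pairing of the observations in advance. However, when Yang and Pan replace $\mathbf X$ by a Gaussian matrix, they use only that $P_y$ is a projection independent of $\mathbf X$. This suggests treating all relabellings of $P_y$ at once. For a permutation matrix $\sigma\in\mathfrak S_n$, let $\lambda(\sigma)=(\lambda_i(\sigma))_{i\le p}$ be computed from $(\mathbf X\sigma^T,\mathbf Y)$, and let $F_\sigma$ be its empirical distribution. *Which spectra can be produced from independent samples when $\sigma$ may depend on the data?*

If $p=q=1$, sorting two Gaussian samples makes their correlation tend to one. In high dimensions, re-pairing cannot change the limiting distribution.

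**Theorem 1.** *Assume that*

*(a) $\mathbf X$ and $\mathbf Y$ are the $p\times n$ and $q\times n$ corners of two independent infinite arrays;*

*(b) each array has i.i.d. real entries with mean zero and variance one;*

*(c) $p\le q$, $p/n\to c_1$ and $q/n\to c_2$, with $c_1,c_2\in(0,1)$.*

*Then the maximum over $\sigma\in\mathfrak S_n$ of the Lévy distance between $F_\sigma$ and $W$ tends to zero almost surely.*

Re-pairing can create outliers, and our main result says exactly which ones. Suppose that $c_1+c_2<1$, so that $d_+<1$. Put
$$J(t)=\int_{d_+}^t\frac{\sqrt{(x-d_-)(x-d_+)}}{2x(1-x)}\,dx,\qquad \nu_\sigma=\frac1{\log n}\sum_{i:\,\lambda_i(\sigma)>d_+}\delta_{\lambda_i(\sigma)} .$$
Note that $J(1)=\infty$. Locally finite measures on $(d_+,1]$ are given the vague topology, whose test functions are continuous and vanish near $d_+$. Let
$$\mathcal K=\Big\{\nu:\int J\,d\nu\le1\Big\}.$$

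**Theorem 2.** *Assume (a)–(c), that all entries are Gaussian, and that $c_1+c_2<1$. Then the following hold with probability one.*

*(i) For every choice of $\sigma_n\in\mathfrak S_n$, the sequence $\nu_{\sigma_n}$ is relatively compact and its limit points lie in $\mathcal K$.*

*(ii) Every $\nu\in\mathcal K$ is the limit of $\nu_{\sigma_n}$ for some choice of $\sigma_n\in\mathfrak S_n$.*

*In particular, for every $t\in(d_+,1)$,*
$$\frac1{\log n}\max_{\sigma\in\mathfrak S_n}\#\{i:\lambda_i(\sigma)\ge t\}\longrightarrow\frac1{J(t)}.\tag{1.1}$$

Thus re-pairing provides a budget of $\log n$, an outlier at $t$ costs $J(t)$, and every allocation of the budget is asymptotically attainable. The upper bound in (1.1) follows from (i). For the lower bound, apply (ii) to $\delta_{t'}/J(t')$ and let $t'\downarrow t$.

**Remark 1.** *Formula (1.1) is not universal.* Let the entries be random signs, and let $\mathbf X_0,\mathbf Y_0$ consist of the first $k=\lfloor(1-\varepsilon)\log_2n\rfloor$ rows. Pair equal columns of $\mathbf X_0$ and $\mathbf Y_0$ as far as possible. Comparing the binomial counts of the $2^k$ patterns shows that the expected number of unequal pairs is at most $(2^{k+1}n)^{1/2}=O(n^{1-\varepsilon/2})$. Hence $n^{-1/2}\|\mathbf X_0\sigma^T-\mathbf Y_0\|\to0$ and $\|n^{-1}\mathbf X_0\mathbf X_0^T-I\|\to0$ in probability, so $\lambda_k(\sigma)\to1$. For small $\varepsilon$, this exceeds the count in (1.1) whenever $J(t)>\log2$.

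The closest earlier work concerns the broken sample problem, in which a true pairing has been lost; see DeGroot, Feder and Goel (1971), Bai and Hsing (2005) and Jiao, Wu and Xu (2025). For $k$ Gaussian coordinates with known directions and squared correlation $t$, the threshold for nearly exact recovery compares $-\frac k2\log(1-t)$ with $\log n$ (Dai, Cullina and Kiyavash (2020), Wang et al. (2022)). Our $J(t)$ tends to $-\frac12\log(1-t)$ as $c_1,c_2\to0$. One unknown direction appears in shuffled regression (Lufkin, Wu and Xu (2024), Gong, Wu and Xu (2026)). Ben-Ari, Talmon and Shaham (2026) optimize the pairing in canonical correlation analysis with fixed dimension. Here there is no true pairing, and a growing number of directions are chosen from spaces of dimension proportional to $n$. We have not found this question in the literature.

For Gaussian data, Theorem 1 follows from concentration on the orthogonal group, as in the uniform asymptotic freeness of Jekel and Kunnawalkam Elayavalli (2024). Under second moments, we combine the perturbation and Lindeberg arguments of Yang and Pan (see also Chatterjee (2006)) with a convexity argument. This gives concentration at speed $n^2$, enough for a union bound over $\mathfrak S_n$.

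Theorem 2(i) is a union bound as well. The function $J$ is the known large deviation rate for one Jacobi outlier (Gamboa, Nagel and Rouault (2016)). The main work is in (ii), where we apply a truncated second moment method to a model tilted by a spherical integral, a tilt of the kind used by Guionnet and Husson (2020). The obstacle is the correlation between two pairings that differ by many short cycles. We remove it by showing that, under *any* law on $\mathfrak S_n$, two independent samples differ by only $o(n)$ nontrivial cycles with probability $e^{-o(n\log n)}$. The proof starts from the spread decomposition of Alweiss et al. (2021) and Kupavskii and Zakharov (2024). Finally, concentration upgrades the second moment bound, as in Frieze (1990).

Throughout, $M$ and $c$ are positive constants independent of $n$. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_j$ for the Schatten norms. Quoted results are collected in the Appendix.

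# 2 Proof of Theorem 1

Put $P^\sigma=\sigma^TP_y\sigma$ and $m_\sigma(z)=n^{-1}\operatorname{tr}(P^\sigma P_xP^\sigma-z)^{-1}$. By Yang and Pan (2012), $F_{\rm id}\to W$ almost surely. It therefore suffices to prove, for each $z\in\mathbb C^+$, that
$$\max_\sigma|m_\sigma(z)-m_{\rm id}(z)|\to0\quad\text{a.s.}\tag{2.1}$$
Indeed, (2.1) on a countable dense set of $z$ gives $F_{\sigma_n}\to W$ for every sequence $\sigma_n$.

## 2.1 Step 1: Perturbation and truncation

For $s>0$, a $p\times n$ matrix $Z$ and an orthogonal projection $P$, define
$$P_s(Z)=I-s(n^{-1}Z^TZ+s)^{-1},\qquad f_P(Z)=n^{-1}\operatorname{tr}(PP_s(Z)P-z)^{-1}.$$
The Marčenko–Pastur theorem gives, almost surely,
$$\limsup_n n^{-1}\|P_x-P_s(\mathbf X)\|_2^2\le\limsup_n s^2n^{-1}\operatorname{tr}(n^{-1}\mathbf X\mathbf X^T+s)^{-2}\le s^2(1-\sqrt{c_1})^{-4}.$$
By the resolvent identity,
$$\limsup_n\max_\sigma|m_\sigma(z)-f_{P^\sigma}(\mathbf X)|\le s(\Im z)^{-2}(1-\sqrt{c_1})^{-2}.\tag{2.2}$$

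Let $\hat Z=n^{-1/2}\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}$. Then $P_s(Z)-I$ is the lower right block of $i\sqrt s(\hat Z-i\sqrt s)^{-1}$. The $j$th derivative of $nf_P$ in a direction $\Delta$ is thus a sum of boundedly many traces. Each contains $j$ factors $\hat\Delta$, and its other factors have bounded norm. Hölder's inequality yields
$$|\partial_\Delta^jf_P(Z)|\le Mn^{-1-j/2}\|\Delta\|_j^j,\qquad j=1,2,3,\tag{2.3}$$
with $M$ depending only on $s$ and $z$. In particular, $f_P$ is $M/n$-Lipschitz for $\|\cdot\|_2$.

Obtain $\mathbf X^K$ by truncating the entries of $\mathbf X$ at a constant $K$, then centering and rescaling them to variance one. By the strong law of large numbers,
$$\limsup_n\sup_P|f_P(\mathbf X)-f_P(\mathbf X^K)|\le M\big(E|X_{11}-X^K_{11}|^2\big)^{1/2}\quad\text{a.s.}\tag{2.4}$$
The right side tends to zero as $K\to\infty$.

## 2.2 Step 2: Concentration and comparison

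Fix $P$, and let $f$ be the real or imaginary part of $f_P$. By (2.3) with $j=2$, $f$ is the difference of the convex functions $f+Mn^{-2}\|Z\|_2^2$ and $Mn^{-2}\|Z\|_2^2$. Both are $O(1/n)$-Lipschitz on matrices with bounded entries. Lemma 3 shows that the event $|f_P(\mathbf X^K)-Ef_P(\mathbf X^K)|>\varepsilon$ has probability at most $Me^{-c\varepsilon^2n^2}$, uniformly in $P$.

Next replace the entries one at a time by those of a standard Gaussian matrix $G$. The first two moments agree, so (2.3) with $j=3$ gives
$$|Ef_P(\mathbf X^K)-Ef_P(G)|\le Mpn\cdot n^{-5/2}\to0 .$$
By rotation invariance, $Ef_P(G)$ depends only on the rank of $P$.

Condition on $\mathbf Y$ and apply these estimates to the $n!$ projections $P^\sigma$, which all have the same rank. The Borel–Cantelli lemma gives $\max_\sigma|f_{P^\sigma}(\mathbf X^K)-f_{P_y}(\mathbf X^K)|\to0$ almost surely. Letting $K\to\infty$ in (2.4) and then $s\to0$ in (2.2) proves (2.1). ∎

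# 3 Proof of Theorem 2

The row spaces $U,V$ are now independent and uniformly distributed. Let $\lambda(U,V)$ be the spectrum of the compression of $P_V$ to $U$. Then $\lambda(\sigma)=\lambda(\sigma U,V)$, and all pairs $(\sigma U,V)$ have the same law $\mathbb P$. A *frame* is a matrix with $k$ orthonormal columns. Define $\gamma_i\in[d_-,d_+]$ by $W([\gamma_i,1])=i/p$.

## 3.1 Step 1: The cost of outliers and the proof of (i)

Let $k=O(\log n)$, and let $t_1\ge\dots\ge t_k$ lie in a fixed compact subset of $(d_+,1)$. Put $\xi=(t_1,\dots,t_k,\gamma_{k+1},\dots,\gamma_p)$. We claim that, for every $\varepsilon>0$,
$$\mathbb P(\lambda_i\ge t_i\text{ for }i\le k)\le\exp\Big(-n\sum_iJ(t_i)+o(n\log n)\Big),\tag{3.1}$$
$$\mathbb P\big(\max_i|\lambda_i-\xi_i|\le\varepsilon\big)\ge\exp\Big(-n\sum_iJ(t_i)-o(n\log n)\Big).\tag{3.2}$$
We use the method of Ben Arous, Dembo and Guionnet (2001).

For $0\le p-m=O(\log n)$, let $\mu_1\ge\dots\ge\mu_m$ follow the $m$-point version of the density in Lemma 1(a), with the same weight $w$ and normalizing constant $Z_m$. This is the same model in dimensions $(m,\,q-p+m,\,n-2p+2m)$, so Lemma 2 applies to it. Set
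$$D_m(x)=w(x)\prod_{j\le m}|x-\mu_j|,$$
$$\Phi(x)=-\tfrac{c_2-c_1}2\log x-\tfrac{1-c_1-c_2}2\log(1-x)-c_1\int\log|x-y|\,dW(y).$$
The function $\Phi$ is continuous on $(0,1)$, and (5.1) shows that $\Phi-\Phi(d_+)=J$ on $[d_+,1)$. We need two estimates.

(A) With probability tending to one, $D_m(x)=e^{-n\Phi(x)+o(n)}$ uniformly on compact subsets of $(d_+,1)$. This follows from Lemma 2.

(B) Fix $K,\varepsilon>0$. Outside an event of probability $e^{-cn^2}$, we have $D_m(x)\le e^{-n(\min(\Phi(x),K)-\varepsilon)}$ for all $x\in[d_+/2,1]$. To see this, bound $\log|x-y|$ by $\log\max(|x-y|,\delta)$ for a small $\delta$. The normalized linear statistics of these functions are $M/\sqrt n$-Lipschitz in the underlying Haar matrices. Apply Lemmas 2 and 4 on a finite net of $x$, and use equicontinuity. On the exceptional event we still have $D_m\le M$ on this interval.

Since $Z_m/Z_{m-1}=E\int D_{m-1}$, estimate (A) just above $d_+$ gives $Z_m/Z_{m-1}\ge e^{-n\Phi(d_+)-o(n)}$. Conversely, $\mu_1$ is within $\varepsilon$ of $d_+$ with probability at least $1/2$, so
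$$Z_m\le2mZ_{m-1}E\int_{|x-d_+|\le\varepsilon}D_{m-1}(x)\,dx.$$
With (B), this gives the reverse bound. Hence
$$Z_{p-k}/Z_p=\exp\big(nk\Phi(d_+)+o(n\log n)\big).$$

The left side of (3.1) is at most
$$p^k\,\frac{Z_{p-k}}{Z_p}\,E\prod_{i\le k}\int_{t_i}^1D_{p-k}(x)\,dx,$$
so (B) proves (3.1). For (3.2), restrict the $i$th point to $[t_i-2i/n,\,t_i-(2i-1)/n]$ for $i\le k$. The Vandermonde factor of these points is at least $n^{-k^2}$. Apply (A) and Lemma 2 to the other $p-k$ points.

Now take rational $s_1>\dots>s_r$ in $(d_+,1)$ and rational $a_j>0$ with $\sum a_jJ(s_j)>1$. By (3.1), $n!\le n^n$ and the Borel–Cantelli lemma, almost surely for large $n$ no $\sigma$ satisfies
$$\nu_\sigma([s_j,1])\ge a_1+\dots+a_j\quad\text{for all }j.$$
The case $r=1$ gives relative compactness. If a limit point had $\int J\,d\nu>1$, then approximating $J$ from below by step functions would give such rational data with $\nu((s_j,1])>a_1+\dots+a_j$ for all $j$. This is a contradiction, and (i) follows.

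## 3.2 Step 2: A tilted model

The measures $\nu=\sum a_j\delta_{s_j}$ with rational data and $0<\int J\,d\nu<1$ form a countable dense subset of $\mathcal K$. By a diagonal argument, it suffices to prove (ii) for one of them. List each $s_j$ exactly $\lfloor a_j\log n\rfloor$ times to obtain $t_1\ge\dots\ge t_k$. Then $k\asymp\log n$, and $\sum J(t_i)\le(1-\eta)\log n$ for some $\eta>0$. Define
$$\mathcal B_\varepsilon=\{\lambda\in\mathbb R^p:\ \lambda_i\le\xi_i+\varepsilon\text{ for all }i,\quad \lambda_i\ge t_i-\varepsilon\text{ for }i\le k\}.$$

For $y>d_+$, put
$$h(y)=\frac{c_1}{1-c_2}\int\frac{1-x}{y-x}\,dW(x).$$
Since $d_+>c_1+c_2$, formula (5.1) gives, for $t\in(d_+,1)$,
$$\frac{c_2}t+(1-c_2)h(t)=\frac{t+c_1+c_2-\sqrt{(t-d_-)(t-d_+)}}{2t}<1<\frac1t.$$
Thus there is $\tau_i\in(c_2,1)$ with
$$\tau_i/t_i+(1-\tau_i)h(t_i)=1.\tag{3.3}$$
Let $B$ be diagonal with the positive, bounded entries $\beta_i=(\tau_i-c_2)/(\tau_i(1-\tau_i))$. For a frame $u$ in $\mathbb R^n$, set
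$$\psi(u,V)=\zeta^{-1}\exp\Big(\frac n2\operatorname{tr}Bu^TP_Vu\Big).$$
The constant $\zeta$ is chosen so that the average over uniform $u$ is one. By invariance, the average over $V$ is then one as well. We have
$$|\log\psi(u,V)-\log\psi(u',V)|\le Mnk\|u-u'\|.\tag{3.4}$$

Extend $\mathbb P$ by choosing a uniform frame $u$ in $U$, and let $d\mathbb Q=\psi\,d\mathbb P$. Under $\mathbb Q$, the frame $u$ is still uniform in $\mathbb R^n$. The pair $(U,V)$ has density $L(U,V)$, the average of $\psi(u,V)$ over frames in $U$. Both $L$ and $\mathbb Q$ are invariant under simultaneous rotations. We claim that, for all small $\varepsilon>0$,
$$\mathbb Q\big(\lambda\in\mathcal B_\varepsilon,\ L\le n^n\big)\to1.\tag{3.5}$$

By Lemma 1(b), under $\mathbb Q$ the matrix $T=u^TP_Vu$ has density proportional to
$$e^{\frac n2\operatorname{tr}BT}(\det T)^{(q-k-1)/2}\det(I-T)^{(n-q-k-1)/2},\qquad0<T<I.$$
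The Hessian of minus its logarithm is at least $cn$, and its mode is $\operatorname{diag}(\tau_i+o(1))$. Integration by parts bounds the mean squared Frobenius distance from the mode by $Mk^2/n$. Hence $\|T-\operatorname{diag}(\tau_i)\|\to0$ in $\mathbb Q$-probability.

Put $U'=U\cap u^\perp$, $V'=V\cap u^\perp$ and $v=P_VuT^{-1/2}$. Then
$$P_V=P_{V'}+vv^T,\qquad v=uT^{1/2}+e(I-T)^{1/2},$$
where $e$ is a frame orthogonal to $u$ and $V'$. Given $(u,T)$, the spaces $U',V'$ are independent and uniform in $u^\perp$. Given these too, $e$ is uniform in the $(n-q)$-dimensional complement of $V'$ in $u^\perp$.

Let $\Lambda'$ be the compression of $P_{V'}$ to $U'$, to which Lemma 2 applies. The compression of $P_V$ to $U$ equals
$$(0\oplus\Lambda')+(P_Uv)(P_Uv)^T.$$
For $y>\|\Lambda'\|$, its number of eigenvalues above $y$ equals the number of eigenvalues above one of
$$T/y+(I-T)^{1/2}e^TP_{U'}(y-\Lambda')^{-1}P_{U'}e\,(I-T)^{1/2}.$$
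For fixed $y>d_+$, we have $(n-q)^{-1}\operatorname{tr}(y-\Lambda')^{-1}(I-\Lambda')\to h(y)$ in probability. By Lemma 1(d), the displayed matrix is therefore within $o(1)$ of
$$\operatorname{diag}\big(\tau_i/y+(1-\tau_i)h(y)\big).$$
These entries decrease strictly in $y$, and the $t_i$ take finitely many values. Thus (3.3) gives $\max_{i\le k}|\lambda_i-t_i|\to0$. Interlacing and Lemma 2 give $\lambda_i\le\gamma_i+o(1)$ uniformly for $i>k$. So $\mathbb Q(\lambda\in\mathcal B_\varepsilon)\to1$.

Finally, $L$ is a function of the spectrum:
$$L(\lambda)=\zeta^{-1}E\exp\Big(\frac n2\operatorname{tr}Ba^T\operatorname{diag}(\lambda)a\Big),$$
where $a$ is a uniform frame in $\mathbb R^p$. It increases in each $\lambda_i$. If $\lambda\in\mathcal B_\varepsilon$ and $\max_i|\lambda_i'-\xi_i|\le\varepsilon$, then $L(\lambda')\ge e^{-M\varepsilon nk}L(\lambda)$. Integrating over such $\lambda'$, and using $E_{\mathbb P}L=1$ and (3.2), we obtain
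$$\log L(\lambda)\le(1-\eta+M\varepsilon+o(1))\,n\log n.$$
This proves (3.5).

## 3.3 Step 3: The information in a subset of the observations

For $S\subset[n]$, let $O(S^c)$ be the orthogonal group of the coordinates outside $S$. Define
$$L_S(U,V)=\int_{O(S^c)}L(OU,V)\,dO .$$
This is the $\mathbb P$-conditional expectation of $L$ given the events invariant under $U\mapsto OU$, $O\in O(S^c)$. These $\sigma$-fields increase with $S$. We claim that, for every $\theta>0$,
$$\mathbb Q\big(L_S\le n^{|S|+\theta n}\text{ for all }S\subset[n]\big)\to1.\tag{3.6}$$
We first show that three statements hold with $\mathbb Q$-probability tending to one.

*First, $L_S\le e^{2n}L_{S'}$ whenever $S\subset S'$.* Indeed, $E_{\mathbb Q}[L_S/L_{S'}]=E_{\mathbb P}L_S=1$, and there are $3^n$ such pairs.

*Second, $|\log L_S-\log L_{S'}|\le\frac\theta2n\log n$ whenever $|S|=|S'|$.* For fixed $(U,V)$, the function $O\mapsto\log L_S(OU,OV)$ on $SO(n)$ is $Mn\sqrt k$-Lipschitz for $\|\cdot\|_2$. This holds because it is the logarithm of an average of terms $\psi(O'Ou,OV)$, whose logarithms have that property. Its mean depends on $S$ only through $|S|$. By Lemma 4, it deviates from the mean by $\frac\theta4n\log n$ with probability at most $2e^{-c\theta^2n\log n}$. The rotation invariance of $\mathbb Q$ and a union bound over the $2^n$ sets give the statement.

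*Third, fix $N$ and a partition of $[n]$ into at most $N$ parts, each of size at least $\lfloor n/N\rfloor$. Let $\bar L$ be the average of $L(OU,V)$ over the orthogonal matrices $O$ that are block diagonal for this partition. Then $\bar L\le e^{o(n\log n)}$.*

To prove this, let $\bar\psi$ be the corresponding average of $\psi(Ou,V)$. Call $u$ balanced if, for each part $A$, its submatrix $u_A$ satisfies
$$\|u_A^Tu_A-(|A|/n)I\|\le n^{-1/4}.$$
By Lemma 1(d), a uniform frame is balanced with probability tending to one. By polar decomposition, any two balanced frames are within $o(1)$ of each other after a block rotation. Hence (3.4) shows that $\bar\psi(\cdot,V)$ varies by a factor $e^{o(nk)}$ over balanced frames. Its mean is one, so it is at most $e^{o(nk)}$ on them.

The ratio $\bar L/\bar\psi$ and the law $\mathbb P$ are invariant under block rotations of $(u,U)$. Therefore $E_{\mathbb Q}[\bar L/\bar\psi]=E_{\mathbb P}\bar L=1$. Thus $\bar L\le e^n\bar\psi$ with $\mathbb Q$-probability at least $1-e^{-n}$, which proves the third statement.

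Now fix $N>4/\theta$, and split $[n]$ into $N$ blocks whose sizes differ by at most one. For $1\le b\le N$, let $\mathcal S_b$ list the $N$ unions of $b$ cyclically consecutive blocks. For $S\in\mathcal S_b$, let $\bar L_S$ be $\bar L$ for the partition consisting of the blocks in $S$ and the set $S^c$, if nonempty.

Take independent Haar matrices on the $N$ blocks, with direct sum $O$. Then $L_S(OU,V)$ depends only on the blocks in $S$. Its mean is $\bar L_S$, which is unchanged by $O$. Each block belongs to $b$ members of $\mathcal S_b$, so Lemma 5 gives
$$E_{\mathbb P}\prod_{S\in\mathcal S_b}(L_S/\bar L_S)^{1/b}\le1 .$$
The product exceeds $(en)^n$ with $\mathbb P$-probability at most $(en)^{-n}$. By (3.5), the $\mathbb Q$-probability of this event also tends to zero. Using the third statement, we conclude that with $\mathbb Q$-probability tending to one, every $\mathcal S_b$ contains a set $S$ with
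$$\log L_S\le(b/N+o(1))\,n\log n .$$

Given any $S_0$, take the least $b\ge1$ with $b\lfloor n/N\rfloor\ge|S_0|$, or $b=N$ if there is none. Then $bn/N\le|S_0|+n/N+N$, and the set $S$ just found has a subset of size $|S_0|$. The first two statements give
$$\log L_{S_0}\le\big(|S_0|+n/N+\theta n/2+o(n)\big)\log n.$$
This proves (3.6).

## 3.4 Step 4: Permutations with few cycles

Let $\mathcal C$ be the set of permutations with at most $n/\log^2n$ cycles of length at least two. Let $g\in\mathcal C$ have fixed point set $S$, and suppose that $m=n-|S|\ge\theta n$. We claim that, uniformly in $g,U,V$,
$$\int_{O(S^c)}L(OgO^TU,V)\,dO\le e^{o(n\log n)}L_S(U,V).\tag{3.7}$$

It suffices to prove the same inequality for $\psi(u,V)$, with $u$ fixed. Write the rows of $u$ outside $S$ as $a\Gamma$, where $a$ is a frame in $\mathbb R^m$ and $\|\Gamma\|\le1$. From now on, view $g$ and $O$ as $m\times m$ matrices.

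The laws of $OgO^Ta$ and $Oa$ are invariant under the stabilizer of $a$. Each can therefore be represented as
$$aC+a_\perp(I-C^TC)^{1/2},$$
where $a_\perp$ is a uniform frame orthogonal to $a$ and independent of $C$. In the first case $C=C_g=\omega^Tg\omega$, with $\omega$ a uniform frame. In the second case $C=C_0$, which has the density in Lemma 1(c).

Let $\varphi(C)$ be the average of $\psi$ over $a_\perp$, after this frame is substituted for $a$ in $u$. By (3.4),
$$|\log\varphi(C)-\log\varphi(C')|\le Mnk\|C-C'\|^{1/2}.\tag{3.8}$$
We must show that $E\varphi(C_g)\le e^{o(nk)}E\varphi(C_0)$.

Put $\rho=n^{-1/3}$ and $\delta=1/\log n$. For $\|C_*\|\le1$, let $A=(1-\delta)C_*$ and $\Sigma=I-A^TA$, so that $\Sigma\ge\delta I$. We will prove that
$$P(\|C_g-C_*\|\le\rho)\le e^{o(nk)}(\det\Sigma)^{m/2}\le e^{o(nk)}P(\|C_0-A\|\le\rho).\tag{3.9}$$
The unit ball has a $\rho$-net of size at most $(3/\rho)^{k^2}=e^{o(nk)}$. Summing (3.9) over this net and using (3.8) then gives (3.7).

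For the second inequality in (3.9), observe that $I-C^TC\ge(1-2\rho/\delta)\Sigma$ on the ball $\|C-A\|\le\rho$. This ball lies in the unit ball and has relative volume $\rho^{k^2}$. The unnormalized density of $C_0$ is at most one. Hence
$$P(\|C_0-A\|\le\rho)\ge\rho^{k^2}(1-2\rho/\delta)^{mk/2}(\det\Sigma)^{m/2}.$$

For the first inequality, let $G=\omega(G^TG)^{1/2}$ be an $m\times k$ standard Gaussian matrix, and put $H=gG-GA$. The linear map $G\mapsto H$ has absolute determinant
$$\prod_{\text{cycles of }g}|\det(I-A^{\text{length}})|\ge\delta^{kn/\log^2n}=e^{-o(nk)}.$$
A change of variables therefore gives
$$E\exp\Big(\tfrac12\operatorname{tr}G^TG-\tfrac12\operatorname{tr}\Sigma^{-1}H^TH\Big)\le e^{o(nk)}(\det\Sigma)^{m/2}.\tag{3.10}$$
The event $\|G^TG/m-I\|\le\rho$ is independent of $\omega$ and has probability at least $1/2$. If it occurs and $\|C_g-C_*\|\le\rho$, then
$$H^TH/m=I-(1-\delta^2)C_*^TC_*+O(\rho)\le\Sigma+M\rho I.$$
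The exponent in (3.10) is then at least $-Mmk\rho/\delta=-o(nk)$. Markov's inequality completes the proof of (3.9).

## 3.5 Step 5: Two permutations drawn from the same law

Put $R=\log^{10}n$. We claim that, for large $n$ and *every* probability measure on $\mathfrak S_n$, two independent samples $\sigma,\sigma'$ satisfy
$$P(\sigma'\sigma^{-1}\in\mathcal C)\ge\tfrac12R^{-2n}.\tag{3.11}$$

View permutations as perfect matchings of the complete bipartite graph. Choose a partial matching $F_0$, maximal under inclusion, with $P(F_0\subset\sigma)\ge R^{-|F_0|}$. Condition both samples to contain $F_0$, an event of probability at least $R^{-2n}$. Delete $F_0$ and its vertices. By maximality, the remaining independent matchings satisfy
$$P(F\subset\sigma)\le R^{-|F|}\quad\text{for every edge set }F.\tag{3.12}$$
Cycles of $\sigma'\sigma^{-1}$ correspond to components of $\sigma\cup\sigma'$. By Markov's inequality, it suffices to show that the expected number of components is now $O(n/\log^3n)$.

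Let $\ell=\lceil\log^3n\rceil$ and $r=\lceil6\ell\log n\rceil$. Call an edge set $F$ *ordinary* if $P(F\subset\sigma)\ge n^{-4\ell}$. The probability that $\sigma$ contains a non-ordinary set of at most $\ell$ edges is at most $(n^2+1)^\ell n^{-4\ell}\le1/n$.

Call an edge *$F$-heavy* if it belongs to $\sigma$ with probability greater than $4/R$, given $F\subset\sigma$. Let $\mathcal H$ be the set of these edges, and let $N_F=|\mathcal H\cap\sigma|$. For ordinary $F$, we have
$$\bar N:=E[N_F\mid F\subset\sigma]<2r.\tag{3.13}$$
Suppose otherwise. Since $\bar N\ge4|\mathcal H|/R$, Jensen's inequality and (3.12) would give
$$\Big(\frac{2|\mathcal H|}R\Big)^r\le(\bar N-r)^r\le E\big[N_F(N_F-1)\cdots(N_F-r+1)\mid F\subset\sigma\big]\le n^{4\ell}\Big(\frac{|\mathcal H|}R\Big)^r.$$
This is impossible because $2^r>n^{4\ell}$.

Start at a fixed left vertex and follow edges of $\sigma$ and $\sigma'$ alternately. Stop on returning to the start, or after $2\ell$ steps. Let $F_i$ consist of the previously traversed edges of the matching used at step $i$. Call step $i$ *heavy* if its edge is $F_i$-heavy, and *light* otherwise. The first step is light by (3.12).

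Both $F_i$ and $F_{i+1}$ are determined by the first $i-1$ steps. Given those steps, the two matchings are independent, conditioned to contain $F_i$ and $F_{i+1}$ respectively. For any specified vertex, the conditional probability that step $i$ is light and ends there is at most $4/R$. This has two consequences.

- Step $i$ is light and returns to the start with probability at most $4/R$.
- If $F_{i+1}$ is ordinary, then step $i$ is light and step $i+1$ is heavy with conditional probability at most $8r/R$. To see this, sum over the intermediate vertex and apply (3.13) to the other matching.

A walk that returns either does so by a light step or has a first heavy step. The probability of returning within $2\ell$ steps is therefore at most
$$2\ell(8r+4)/R+2/n=O(\log^{-3}n).$$
At most $n/\ell$ components have more than $2\ell$ edges. The expected number of components is thus $O(n/\log^3n)$, which proves (3.11).

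## 3.6 Step 6: The second moment and the proof of (ii)

Fix a small $\varepsilon>0$ and any $\theta\in(0,1)$. Let $\mathcal G$ be the intersection of the events in (3.5) and (3.6), and put
$$\Xi=\sum_{\sigma\in\mathfrak S_n}(L1_{\mathcal G})(\sigma U,V).$$
Then $E_{\mathbb P}\Xi=n!\,\mathbb Q(\mathcal G)\ge n!/2$ for large $n$. When $\Xi>0$, apply (3.11) to the measure proportional to the summands of $\Xi$. Taking expectations gives
$$E_{\mathbb P}\Xi^2\le2R^{2n}n!\sum_{g\in\mathcal C}E_{\mathbb P}\big[(L1_{\mathcal G})(U,V)\,L(gU,V)\big].\tag{3.14}$$

Consider the term indexed by $g$, and let $S$ be its fixed point set. If $|S|>(1-\theta)n$, the term is at most $n^n\le n^{|S|+\theta n}$, since $L\le n^n$ on $\mathcal G$.

Otherwise, bound $1_{\mathcal G}$ by $1\{L_S\le n^{|S|+\theta n}\}$, and replace $(U,V)$ by $(O^TU,O^TV)$ with $O\in O(S^c)$. This preserves $\mathbb P$, $L$ and $L_S$, and it changes $L(gU,V)$ to $L(OgO^TU,V)$. After averaging over $O$, (3.7) bounds the term by
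$$e^{o(n\log n)}E_{\mathbb P}\big[LL_S1\{L_S\le n^{|S|+\theta n}\}\big]\le e^{o(n\log n)}n^{|S|+\theta n}.$$

There are $2^n$ sets $S$, and at most $n^{n-|S|}$ permutations for each. Also $R^{2n}=e^{o(n\log n)}$. Thus (3.14) yields
$$E_{\mathbb P}\Xi^2\le(n!)^2n^{\theta n}e^{o(n\log n)}.$$
Since $\theta$ is arbitrary, the Cauchy–Schwarz inequality gives
$$\mathbb P\big(\lambda(\sigma)\in\mathcal B_\varepsilon\text{ for some }\sigma\big)\ge e^{-o(n\log n)}.\tag{3.15}$$

Let $\Theta$ be the minimum over $\sigma$ of the Euclidean distance from $\lambda(\sigma)$ to $\mathcal B_\varepsilon$. By the Hoffman–Wielandt inequality, $\Theta$ is an $M$-Lipschitz function of the two Haar matrices generating $U$ and $V$. Lemma 4 gives
$$\mathbb P(|\Theta-E\Theta|\ge x)\le2e^{-cnx^2}.$$
Comparison with (3.15) forces $E\Theta=o(\sqrt{\log n})$. By the Borel–Cantelli lemma, almost surely $\Theta^2\le\varepsilon^3\log n$ for large $n$.

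For a minimizing $\sigma$, all but at most $\varepsilon\log n$ coordinates of $\lambda(\sigma)$ therefore satisfy the constraints defining $\mathcal B_{2\varepsilon}$. Letting $\varepsilon$ decrease to zero sufficiently slowly produces permutations $\sigma_n$ with $\nu_{\sigma_n}\to\nu$. This proves (ii) and completes the proof of Theorem 2. ∎

# 4 Conclusion

Under finite variance, no choice of pairing changes the limiting distribution of the canonical correlation coefficients. For Gaussian data with $c_1+c_2<1$, re-pairing can create any outlier profile with $\int J\,d\nu\le1$ on the scale $\log n$, and no other.

Two questions remain. Remark 1 shows that the attainable set depends on the distribution of the entries, and we have not determined it outside the Gaussian case. Also, our proof gives no efficient way to find the pairings, so it would be interesting to know how many outliers can be created in polynomial time.

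# 5 Appendix

**Lemma 1** (Muirhead (1982), Eaton (1989)). *All subspaces and frames below are independent and uniformly distributed.*

*(a) If $p\le q$ and $p+q\le n$, the unordered entries of $\lambda(U,V)$ have density*
$$Z_p^{-1}\prod_{i<j}|x_i-x_j|\prod_iw(x_i)\ \text{ on }[0,1]^p,\qquad w(x)=x^{(q-p-1)/2}(1-x)^{(n-p-q-1)/2}.$$

*(b) For a frame $u$ in $\mathbb R^n$ with $k\le\min(q,n-q)$, the matrix $T=u^TP_Vu$ has density proportional to $(\det T)^{(q-k-1)/2}\det(I-T)^{(n-q-k-1)/2}$ on $0<T<I$.*

*(c) For $m\ge2k$, a $k\times k$ corner of a Haar matrix in $O(m)$ has density proportional to $\det(I-C^TC)^{(m-2k-1)/2}$ on $\|C\|<1$.*

*(d) For a frame $e$ in $\mathbb R^m$ and a fixed symmetric matrix $A$, the fourth moments of Haar matrices give*
$$E\|e^TAe-m^{-1}(\operatorname{tr}A)I\|_2^2\le M\|A\|^2k^2/m.$$

**Lemma 2** (Wachter (1980), Johnstone (2008), Yang (2022)). *Assume (c) of Theorem 1 and $c_1+c_2<1$. Under $\mathbb P$, the empirical distribution of $\lambda$ tends to $W$, $\lambda_1\to d_+$ and $\lambda_p\to d_-$, all in probability. Consequently $\max_i|\lambda_i-\gamma_i|\to0$ in probability. For $t\in(d_+,1)$,*
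$$c_1\int\frac{dW(x)}{t-x}=\frac{(1-2c_1)t+c_1-c_2-\sqrt{(t-d_-)(t-d_+)}}{2t(1-t)}.\tag{5.1}$$

**Lemma 3** (Talagrand (1996)). *Let $Z$ have independent coordinates in $[-K,K]$, and let $f$ be convex and $b$-Lipschitz on this cube. Then, with absolute constants,*
$$P(|f(Z)-Ef(Z)|\ge x)\le Me^{-cx^2/(Kb)^2}.$$

**Lemma 4** (Theorem 5.17 of Meckes (2019)). *Let $f$ be $b$-Lipschitz on $SO(n)$ or $SO(n)^2$ for the Frobenius metric, where $n\ge3$. Under Haar measure,*
$$P(|f-Ef|\ge x)\le2e^{-cnx^2/b^2}.$$

**Lemma 5** (Finner (1992)). *Let $f_1,\dots,f_N$ be nonnegative integrable functions of finitely many independent variables. Suppose that each variable enters at most $b$ of the functions. Then*
$$E\prod_jf_j^{1/b}\le\prod_j(Ef_j)^{1/b}.$$
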